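\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{array,booktabs}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}

\title{A Leave-One-Out Proof of Posterior Contraction\\
for Random-Feature Kalman Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A Kalman filter on frozen random features reconstructs the solution of a
linear partial differential equation (PDE) from noisy point measurements.
Li, Linghu, and Wang proved that, with high probability over the sensor
locations, its mean-square error is bounded by an approximation term, a
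time-stepping term, and an estimation term of order \(r\sigma^2/N_o\). Here
\(r\) is the effective rank, \(\sigma^2\) the noise variance, and \(N_o\) the
number of sensors per analysis time. Their proof imports the matrix Chernoff
inequality, and with it Lieb's concavity theorem. We give a short,
self-contained proof of the full result. Each sensor changes the Gram matrix
by a rank-one term. Expanding a power series shows that this change multiplies
the one relevant quadratic form of the matrix exponential by at most an
explicit scalar. Leaving out one sensor then gives both spectral tails exactly
as for a scalar sum. No matrix concentration theorem, Golden--Thompson
inequality, symmetrization, or exchangeable pair is needed. The constants are
explicit, and the forecast covariances may be singular.
\end{abstract}

\section{Introduction}

A filter can recover an evolving field from point measurements only if the
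sensors see every direction of its state space. When the sensors are placed at
random, this is a question about the extreme eigenvalues of a random Gram
matrix. It is the central question in the random-feature Kalman filter of Li,
Linghu, and Wang \cite{LLW}, which represents the field by \(r\) orthonormalized
random features and updates their coefficients from \(N_o\) measurements at
each analysis time.

Their main theorem \cite[Theorem~3.1]{LLW} gives a sample size, linear in the
leverage of the features and logarithmic in the other parameters, beyond which
all the normalized Gram matrices are close to the identity. On that event the
posterior trace is of order \(r\sigma^2/N_o\). So is the mean-square field
error, up to approximation and time-stepping terms. The filtering and
time-stepping parts of their proof are short. The difficulty lies in the Gram
estimate, for which they invoke the matrix Chernoff inequality \cite{Tropp12}.

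Existing approaches reach this estimate through results for general matrix
summands. Tropp's proof rests on Lieb's concavity theorem. The earlier method
of Ahlswede and Winter \cite{AW} also suffices, and rests on the
Golden--Thompson inequality. Cohen, Davenport, and Leviatan
\cite[Theorems~1 and~3]{CDL} used these Chernoff bounds to obtain the same Gram
estimate, and the rate \(r\sigma^2/N_o\), for static least squares. Rudelson's
approach \cite{Rudelson} and its simplifications \cite{Oliveira,Tropp16}
symmetrize the sum, prove a matrix Khintchine inequality, and then bound the
resulting random variance. The lightest complete route that we know is that of
Mackey, Jordan, Chen, Farrell, and Tropp \cite{MJCFT}. It constructs an
exchangeable pair, proves a mean value trace inequality, and bounds a
conditional variance matrix in terms of the sum itself.

Point sensors have more structure than these methods use: each one contributes
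an outer product \(vv^\top\). For symmetric \(A\) and \(\theta\ge0\),
\begin{equation}\label{eq:intro}
v^\top e^{A+\theta vv^\top}v\le e^{\theta\|v\|_2^2}\,v^\top e^Av .
\end{equation}
The reason is that a product of copies of \(A\) and \(vv^\top\), placed between
\(v^\top\) and \(v\), factors into scalars. Thus \eqref{eq:intro} reduces to an
inequality between moments of one nonnegative random variable.

This paper proves the contraction theorem from that observation. First, we
establish \eqref{eq:intro}. Second, we use it to remove one sensor from the
Gram matrix, which gives a single differential inequality for both spectral
tails. Third, we compare the Kalman gain with the least-squares gain and add
the squared bias to the variance. The only spectral facts used are the
spectral theorem and the monotonicity of eigenvalues.
Table~\ref{tab:routes} sets these requirements beside those of the earlier
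routes.

\begin{table}[t]
\centering
\footnotesize
\begin{tabular}{>{\raggedright\arraybackslash}p{0.21\linewidth}
>{\raggedright\arraybackslash}p{0.35\linewidth}
>{\raggedright\arraybackslash}p{0.34\linewidth}}
\toprule
Route & Treatment of noncommutativity & Further steps \\
\midrule
Matrix Chernoff \cite{Tropp12}, as in \cite{LLW}
& Lieb's concavity theorem
& Matrix cumulants; operator monotonicity of the logarithm \\
Ahlswede--Winter \cite{AW}
& Golden--Thompson, from the Lie product formula and trace inequalities for
powers
& Matrix bound for one summand; induction on the sample \\
Rudelson \cite{Rudelson,Oliveira,Tropp16}
& Matrix Khintchine inequality
& Symmetrization; bound on a random variance \\
Stein's method \cite{MJCFT}
& Mean value trace inequality, from the generalized Klein inequality
& Exchangeable pair; bound on a conditional variance \\
This paper
& Expansion of \(v^\top(A+\theta vv^\top)^qv\) into scalars
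& Removal of one sensor \\
\bottomrule
\end{tabular}
\caption{Ingredients of a complete proof of the Gram estimate. The earlier
tools also cover summands of arbitrary rank, which the contraction theorem
does not require.}
\label{tab:routes}
\end{table}

Several ideas are borrowed. The trace moment generating function comes from
\cite{AW}, and bounding its derivative from \cite{MJCFT}, following Chatterjee
\cite{Chatterjee}. Our differential inequality is the matrix counterpart of the
scalar size-bias argument of Arratia and Baxendale
\cite[Proposition~4.1]{AB}, which builds on Ghosh and Goldstein \cite{GG}. We
claim no novelty for the statement \eqref{eq:intro}. It integrates to the
rank-one case of Golden--Thompson, and it follows from Stahl's theorem
\cite{Stahl}. Katsnelson \cite{Katsnelson} proved the rank-one case of that
theorem by matrix methods, and Tropp \cite{Tropp25} applied the general case to
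positive semidefinite sums. The contribution is the direct passage from scalar
moments, through \eqref{eq:intro}, to the Gram estimate; we have not seen this
argument elsewhere. The bias estimate and the covariance induction are
condensed from \cite[Lemmas~3.9 and~3.12]{LLW}, and the optimality of the
Kalman gain is classical \cite{Kalman,AM}. All three are proved below.

Section~\ref{sec:framework} describes the coordinates and the filter.
Section~\ref{sec:theory} states the hypotheses and proves the theorem, and
Section~\ref{sec:discussion} comments on the scope of the argument.

\section{The Filtering Framework}
\label{sec:framework}

We recall the model of \cite{LLW} in its original notation, beginning with the
state space (\S\ref{ssec:coordinates}) and then turning to the observations and
the filter (\S\ref{ssec:kalman}). The symbol \(\|\cdot\|_2\) denotes the
Euclidean or spectral norm, and \(\preceq\) the semidefinite order.

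\subsection{Mass-whitened coordinates}
\label{ssec:coordinates}

Let \(\mu_\Omega\) be the uniform probability measure on a bounded domain
\(\Omega\subset\R^d\), and write \(L^2=L^2(\mu_\Omega)\). The features
\(\Phi=(\varphi_1,\dots,\varphi_M)^\top\) are sampled once. From the mass matrix
\(\int\Phi\Phi^\top d\mu_\Omega\), retain the \(r\ge1\) eigenvalues that exceed
\(\tau\ge0\) times the largest. Put them in a diagonal matrix \(\Lambda_\tau\),
and put corresponding orthonormal eigenvectors in the columns of \(V_\tau\).
Then \(\Psi=\Lambda_\tau^{-1/2}V_\tau^\top\Phi\) satisfies
\begin{equation}\label{eq:white}
\int_\Omega\Psi\Psi^\top\,d\mu_\Omega=I_r,
\qquad\text{and hence}\qquad
\|\Psi^\top z\|_{L^2}=\|z\|_2\quad(z\in\R^r).
\end{equation}

\subsection{Observations and Kalman recursion}
\label{ssec:kalman}

The analysis times are \(t_n=n\Delta t\) for \(0\le n\le N\), and
\(T=N\Delta t\). A discretization of the PDE supplies forecast matrices
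\(F_n\in\R^{r\times r}\). For the heat equation \(\partial_tu=\nu\Delta u\) with
implicit Euler, these are \(F_n=(I_r+\Delta t\,\widetilde{\mathbb K})^{-1}\),
where
\(\widetilde{\mathbb K}_{ij}=\nu\int\nabla\psi_i\cdot\nabla\psi_j\,d\mu_\Omega\).

The sensors \(X_{n,i}\), \(1\le i\le N_o\), have law \(\mu_\Omega\) and are
independent of one another and of the features. The \(i\)th row of
\(H_n\in\R^{N_o\times r}\) is \(\Psi(X_{n,i})^\top\). Starting from the vector
\(z_0^\dagger\) of Assumption~\ref{ass:app} below, the data are generated by
\begin{equation}\label{eq:data}
\bar z_0=z_0^\dagger,\qquad \bar z_{n+1}=F_n\bar z_n,\qquad
y_n=H_n\bar z_n+\xi_n .
\end{equation}
The noises \(\xi_n\sim\mathcal N(0,\sigma^2I_{N_o})\), with \(\sigma>0\), are
independent of one another, of the sensors, and of the features.

Write the Joseph covariance update for an arbitrary gain \(K\) as
\[
J_n(K,P)=(I_r-KH_n)P(I_r-KH_n)^\top+\sigma^2KK^\top .
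\]
The filter starts from \(m_0^f=\bar z_0\) and a prescribed \(P_0^f\succeq0\).
With prescribed process covariances \(Q_n\succeq0\), it computes
\begin{equation}\label{eq:kalman}
\begin{aligned}
W_n&=H_nP_n^fH_n^\top+\sigma^2I_{N_o},
& K_n&=P_n^fH_n^\top W_n^{-1},\\
m_n^a&=m_n^f+K_n(y_n-H_nm_n^f),\qquad
& P_n^a&=J_n(K_n,P_n^f),\\
m_{n+1}^f&=F_nm_n^a,
& P_{n+1}^f&=F_nP_n^aF_n^\top+Q_n .
\end{aligned}
\end{equation}
The reconstructed field is \(\widehat u_n=\Psi^\top m_n^a\). We write \(\E_\xi\)
for expectation over the noises, given the features and \(H_0,\dots,H_N\).

\section{Contraction and Consistency}
\label{sec:theory}

The three assumptions in this section are the hypotheses of
\cite[Theorem~3.1]{LLW}. Section~\ref{ssec:certificates} states the two that
concern the features and proves the Gram estimate.
Section~\ref{ssec:risk} adds the one on the dynamics, bounds the bias and the
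variance, and concludes.

\subsection{Approximation and observation estimates}
\label{ssec:certificates}

\subsubsection{Approximation and Leverage}
Let \(u^\star\) be the exact solution, and abbreviate
\(u_n^\star=u^\star(\cdot,t_n)\) and
\(\varepsilon=\varepsilon_{M,\tau}(u^\star)\).

\begin{assumption}[Approximation event]\label{ass:app}
There are \(z_0^\dagger,\dots,z_N^\dagger\in\R^r\) with
\(\|u_n^\star-\Psi^\top z_n^\dagger\|_{L^2}\le\varepsilon\) for all \(n\).
\end{assumption}

\begin{assumption}[Leverage event]\label{ass:lev}
For a deterministic level \(L_\star\), the bound
\(\|\Psi(x)\|_2^2\le L_\star\) holds for \(\mu_\Omega\)-almost every \(x\).
\end{assumption}

\subsubsection{Empirical Gram}
We begin with the deterministic effect of one sensor.

\begin{lemma}[Rank-one update]\label{lem:rankone}
Let \(A\in\R^{r\times r}\) be symmetric and let \(v\in\R^r\). For
\(\theta\ge0\),
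\[
v^\top e^{A+\theta vv^\top}v\le e^{\theta\|v\|_2^2}\,v^\top e^Av .
\]
For \(\theta\le0\), the reverse inequality holds.
\end{lemma}

\begin{proof}
Let \(\theta\ge0\) and \(v\ne0\). After rescaling \(v\) and \(\theta\), we may
take \(\|v\|_2=1\). Adding \(cI_r\) to \(A\) multiplies both sides by \(e^c\), so
we may also take \(A\succ0\). By the spectral theorem, the numbers
\(a_k=v^\top A^kv\) are then the moments \(\E Y^k\) of a positive random variable
\(Y\) with values in the spectrum of \(A\). If \(Y'\) is an independent copy,
\[
a_{j+k}-a_ja_k=\tfrac12\,\E\bigl[(Y^j-Y'^j)(Y^k-Y'^k)\bigr]\ge0 .
\]
Multiply out \(v^\top(A+\theta vv^\top)^qv\). Each of the \(\binom q\ell\) terms
with \(\ell\) factors \(\theta vv^\top\) equals
\(\theta^\ell a_{k_0}\cdots a_{k_\ell}\) for some integers \(k_i\ge0\) with sum
\(q-\ell\). It is therefore at most \(\theta^\ell a_{q-\ell}\), and
\[
v^\top(A+\theta vv^\top)^qv
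\le\sum_{\ell=0}^q\binom q\ell\theta^\ell a_{q-\ell}
=v^\top(A+\theta I_r)^qv .
\]
Divide by \(q!\) and sum over \(q\ge0\). For \(\theta\le0\), apply the result
with \((A+\theta vv^\top,-\theta)\) in place of \((A,\theta)\).
\end{proof}

The next proof uses the textbook fact that, for symmetric \(B\preceq B'\), the
\(k\)th largest eigenvalue of \(B\) is at most that of \(B'\)
\cite[\S III.2]{Bhatia}. In particular, \(\tr e^B\le\tr e^{B'}\).

\begin{lemma}[Gram concentration by leaving one sensor out]\label{lem:gram}
Fix a feature draw satisfying Assumption~\ref{ass:lev}. For each \(n\) and
\(0<\eta<1\),
\[
\Pr\bigl[\|N_o^{-1}H_n^\top H_n-I_r\|_2>\eta\bigr]
\le 2r\exp\Bigl(-\frac{N_o\eta^2}{3L_\star}\Bigr).
\]
\end{lemma}

\begin{proof}
Put \(v_i=L_\star^{-1/2}\Psi(X_{n,i})\). Then \(\|v_i\|_2\le1\) almost surely,
and \(\E v_iv_i^\top=L_\star^{-1}I_r\) by \eqref{eq:white}. Set
\[
\kappa=N_o/L_\star,\qquad G=\sum_{i=1}^{N_o}v_iv_i^\top,\qquad
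G_-=G-v_1v_1^\top,\qquad \phi(\theta)=\E\tr e^{\theta G}.
\]
Since \(G\) is bounded, \(\phi'(\theta)=\E\tr(Ge^{\theta G})\). The \(v_i\) are
independent and identically distributed, so for \(\theta\ge0\),
\begin{equation}\label{eq:loo}
\phi'(\theta)
=N_o\,\E\,v_1^\top e^{\theta G}v_1
\le N_oe^\theta\,\E\,v_1^\top e^{\theta G_-}v_1
=\kappa e^\theta\,\E\tr e^{\theta G_-}
\le\kappa e^\theta\phi(\theta).
\end{equation}
The last three steps use Lemma~\ref{lem:rankone} with \(A=\theta G_-\), the
independence of \(v_1\) and \(G_-\), and \(G_-\preceq G\). For \(\theta\le0\),
both inequalities reverse. Thus \(\log\phi(\theta)-\kappa e^\theta\) is largest
at \(\theta=0\), where \(\phi(0)=r\). That is,
\begin{equation}\label{eq:mgf}
\phi(\theta)\le r\exp\bigl(\kappa(e^\theta-1)\bigr),\qquad\theta\in\R .
\end{equation}

Let \(Z=G-\kappa I_r=\kappa(N_o^{-1}H_n^\top H_n-I_r)\). For \(|\theta|\le1\) we
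have \(e^\theta-1-\theta\le(e-2)\theta^2\le\frac34\theta^2\), so
\eqref{eq:mgf} gives \(\E\tr e^{\theta Z}\le re^{3\kappa\theta^2/4}\). Markov's
inequality with \(\theta=2\eta/3\) now yields
\[
\Pr\bigl[\|Z\|_2>\kappa\eta\bigr]
\le e^{-\theta\kappa\eta}\,\E\tr\bigl(e^{\theta Z}+e^{-\theta Z}\bigr)
\le2re^{-\kappa\eta^2/3}.\qedhere
\]
\end{proof}

\subsection{Risk decomposition}
\label{ssec:risk}

The field error is the sum of a deterministic part,
\(\Psi^\top\bar z_n-u_n^\star\), and a centered part,
\(\Psi^\top(m_n^a-\bar z_n)\). We bound them in turn.

\subsubsection{Dynamics Bias}
Let \(\mathcal F_{n:k}=F_{n-1}\cdots F_k\) for \(k<n\), and
\(\mathcal F_{n:n}=I_r\).

\begin{assumption}[Dynamics input]\label{ass:dyn}
There are constants \(C_b,p>0\) and \(S_T\ge1\) such that
\(\|\mathcal F_{n:k}\|_2\le S_T\) for \(0\le k\le n\le N\), and the vectors of
Assumption~\ref{ass:app} satisfy
\[
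\|z_k^\dagger-F_{k-1}z_{k-1}^\dagger\|_2
\le C_b\Delta t\,\bigl(\varepsilon+(\Delta t)^p\bigr),\qquad1\le k\le N .
\]
\end{assumption}

The sum \(\sum_{k=1}^n\mathcal F_{n:k}(z_k^\dagger-F_{k-1}z_{k-1}^\dagger)\)
telescopes to \(z_n^\dagger-\bar z_n\). Since \(n\Delta t\le T\),
Assumptions~\ref{ass:app} and~\ref{ass:dyn} and the isometry \eqref{eq:white}
give
\begin{equation}\label{eq:bias}
\|\Psi^\top\bar z_n-u_n^\star\|_{L^2}
\le\varepsilon+\|z_n^\dagger-\bar z_n\|_2
\le\varepsilon+S_TC_bT\bigl(\varepsilon+(\Delta t)^p\bigr)=:\beta .
\end{equation}

\subsubsection{Kalman Error}
The filter covariance lies between the true error covariance and the
covariance of least squares on the current data.

\begin{lemma}[Comparison with least squares]\label{lem:kalman}
Under \eqref{eq:data} and \eqref{eq:kalman}, the error
\(e_n^a=m_n^a-\bar z_n\) satisfies \(\E_\xi e_n^a=0\). If \(H_n^\top H_n\) is
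invertible, then
\[
\E_\xi\bigl[e_n^a(e_n^a)^\top\bigr]\preceq P_n^a
\preceq\sigma^2(H_n^\top H_n)^{-1}.
\]
\end{lemma}

\begin{proof}
With \(e_n^f=m_n^f-\bar z_n\), the recursion reads
\[
e_0^f=0,\qquad e_n^a=(I_r-K_nH_n)e_n^f+K_n\xi_n,\qquad e_{n+1}^f=F_ne_n^a .
\]
The gains do not depend on the noises. Hence, under \(\E_\xi\), the errors are
centered and \(e_n^f\) is independent of \(\xi_n\). Their covariances therefore
obey \(\Sigma_n^a=J_n(K_n,\Sigma_n^f)\) and
\(\Sigma_{n+1}^f=F_n\Sigma_n^aF_n^\top\). Both maps preserve \(\preceq\). As
\(\Sigma_0^f=0\preceq P_0^f\) and \(Q_n\succeq0\), induction gives
\(\Sigma_n^a\preceq P_n^a\).

Since \(P_n^fH_n^\top=K_nW_n\), every gain \(K\) satisfies
\[
J_n(K,P_n^f)=P_n^f-K_nW_nK_n^\top+(K-K_n)W_n(K-K_n)^\top
\succeq J_n(K_n,P_n^f)=P_n^a .
\]
For \(K=(H_n^\top H_n)^{-1}H_n^\top\) we have \(KH_n=I_r\), and the left side is
\(\sigma^2(H_n^\top H_n)^{-1}\).
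\end{proof}

\subsubsection{Main Theorem}
The following is \cite[Theorem~3.1]{LLW}, with explicit constants and without
the requirement \(P_n^f\succ0\).

\begin{theorem}[Posterior contraction and PDE consistency]\label{thm:main}
Consider the model of Section~\ref{sec:framework}, conditional on a feature
draw satisfying Assumptions~\ref{ass:app}, \ref{ass:lev}, and~\ref{ass:dyn}.
Let \(\eta,\delta_{\rm gram}\in(0,1)\) and
\[
N_o\ge3L_\star\eta^{-2}\log\frac{2r(N+1)}{\delta_{\rm gram}} .
\]
With probability at least \(1-\delta_{\rm gram}\) over the sensors,
\begin{equation}\label{eq:gram}
\max_{0\le n\le N}\|N_o^{-1}H_n^\top H_n-I_r\|_2\le\eta .
\end{equation}
Whenever \eqref{eq:gram} holds,
\begin{align}
\max_{0\le n\le N}\tr P_n^a&\le\frac{r\sigma^2}{N_o(1-\eta)},
\label{eq:trace}\\
\max_{0\le n\le N}\E_\xi\|\widehat u_n-u_n^\star\|_{L^2}^2
&\le C_T\Bigl[\varepsilon^2+(\Delta t)^{2p}
+\frac{r\sigma^2}{N_o(1-\eta)}\Bigr],
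\label{eq:risk}
\end{align}
where \(C_T=2(1+S_TC_bT)^2\).

Suppose further that the approximation and leverage events fail with
probabilities at most \(\delta_{\rm app}\) and \(\delta_{\rm lev}\), and that
the dynamics input holds on their intersection. Then
\eqref{eq:gram}--\eqref{eq:risk} hold together with probability at least
\(1-\delta_{\rm app}-\delta_{\rm lev}-\delta_{\rm gram}\) over the features and
the sensors.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:gram}, each of the \(N+1\) analysis times violates
\eqref{eq:gram} with probability at most \(\delta_{\rm gram}/(N+1)\). This
proves the first claim. On \eqref{eq:gram} we have
\(H_n^\top H_n\succeq N_o(1-\eta)I_r\), so Lemma~\ref{lem:kalman} gives
\eqref{eq:trace}. Because \(e_n^a\) is centered, \eqref{eq:white},
\eqref{eq:bias}, and Lemma~\ref{lem:kalman} give
\begin{equation}\label{eq:split}
\E_\xi\|\widehat u_n-u_n^\star\|_{L^2}^2
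=\|\Psi^\top\bar z_n-u_n^\star\|_{L^2}^2+\E_\xi\|e_n^a\|_2^2
\le\beta^2+\tr P_n^a .
\end{equation}
Now \eqref{eq:risk} follows from \eqref{eq:trace}, since
\(\beta^2\le C_T(\varepsilon^2+(\Delta t)^{2p})\) and \(C_T\ge1\). Adding the
three failure probabilities proves the last claim.
\end{proof}

\begin{remark}[No loss in the tails]
Markov's inequality applied to \eqref{eq:mgf} at \(\theta=\log(1\pm\eta)\)
bounds the upper and lower spectral tails separately by
\[
r\left(\frac{e^{\pm\eta}}{(1\pm\eta)^{1\pm\eta}}\right)^{N_o/L_\star}.
\]
These are exactly the bounds that \cite[Lemma~3.6]{LLW} takes from the matrix
Chernoff inequality.
\end{remark}

\begin{remark}[The dynamics input for heat]
Assumption~\ref{ass:dyn} is a hypothesis of the theorem, here as in \cite{LLW}.
For orientation, we recall the Taylor argument by which it is checked in
\cite[Lemmas~3.10 and~3.11]{LLW}. The matrix
\(F=(I_r+\Delta t\,\widetilde{\mathbb K})^{-1}\) is a contraction, so \(S_T=1\).
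Let \(z_k^\dagger=z(t_k)\) for a \(C^2\) curve with \(\|\ddot z\|_2\le M_2\), and
put \(g=\dot z+\widetilde{\mathbb K}z\). Then
\[
z_k^\dagger-Fz_{k-1}^\dagger
=F\bigl[z(t_k)-z(t_{k-1})-\Delta t\,\dot z(t_k)+\Delta t\,g(t_k)\bigr]
\]
has norm at most \(\frac12M_2(\Delta t)^2+\Delta t\|g(t_k)\|_2\). If
\(\|g(t_k)\|_2\le C_{\mathcal L}\varepsilon\), the assumption holds with \(p=1\)
and \(C_b=C_{\mathcal L}+\frac12M_2\). For the semi-discrete Galerkin solution,
\(g=0\).
\end{remark}

\section{Discussion}
\label{sec:discussion}

Two properties of the observation model account for the short proof. Scalar
measurements give rank-one summands, so the derivative of the trace exponential
is a sum of quadratic forms to which Lemma~\ref{lem:rankone} applies. Mass
whitening makes the summands isotropic, so averaging over the omitted sensor
turns the quadratic form back into a trace. Together they close the
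differential inequality \eqref{eq:loo} without any variance calculation.

\paragraph{Noise and data model}
The noises enter only through their independence and first two moments. The
bounds therefore hold for all independent centered noises of covariance
\(\sigma^2I_{N_o}\), although \(P_n^a\) need not then be a posterior covariance.
By \eqref{eq:split}, the estimation term can be taken with constant one. As in
\cite{LLW}, the theorem concerns data generated by the coefficient trajectory
\eqref{eq:data}, a matched initial mean, and enough sensors for each single
Gram matrix to be invertible. It makes no assertion about the regime
\(N_o<r\).

\end{document}
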